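# Second-Order Conditions and the Number of Local Optima in Time-Limited $\mathcal H_2$ Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large linear system is often needed only on a finite time interval, and it is then natural to choose a reduced model that minimizes the time-limited $\mathcal H_2$-error. The available optimality conditions for this problem are of first order. We add minimality and a second-order inequality to them and compare the two solution sets. The terminal time and the reduced order $r$ are fixed, and the reduced model is not required to be stable. For almost every system with $m$ inputs, $p$ outputs and order $n\ge 2r(m+p)+2$, the extended conditions are necessary and sufficient for local optimality. Our main results concern $m=p=1$. For almost every such system of order $n\ge 4r+2$, the extended conditions have only finitely many solutions, and a global optimum is among them. For the same systems and $r\ge2$, the first-order conditions alone have infinitely many solutions: the number with all poles in a disc of radius $R$ grows at least like $R^{\lfloor r/2\rfloor}$. Finiteness rests on an inequality for exponential polynomials that excludes local optima with groups of highly oscillatory modes.

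## 1 Introduction

Let
$$\Sigma:\quad \dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\qquad y(t)=Cx(t)\tag{1}$$
be a linear system with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. Model order reduction replaces it by a real system
$$\hat\Sigma:\quad \dot{\hat x}(t)=\hat A\hat x(t)+\hat Bu(t),\quad \hat x(0)=0,\qquad \hat y(t)=\hat C\hat x(t)\tag{2}$$
of order $r<n$. If only the interval $[0,\bar T]$ matters, the output error is controlled by the time-limited $\mathcal H_2$-error, which is the $L^2(0,\bar T)$-distance between the two impulse responses.

Goyal and Redmann [9] extended Wilson's first-order necessary conditions to this error, assuming that $\hat A$ is diagonalizable. They also proposed an iteration that meets their conditions approximately. Sinani and Gugercin [13] obtained the conditions in interpolatory form. Das, Krishnaswamy and Majhi [5] removed the diagonalizability assumption. Both of these papers also give descent methods. All of these conditions say that the gradient vanishes. They do not tell which solutions are local optima, or how many solutions there are.

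On the infinite horizon, first-order conditions generically leave only finitely many candidates, as shown by Baratchart [1]. For generic single-input single-output (SISO) systems, Lagauw, Kayser and De Moor [12] have recently counted the complex solutions exactly. A global optimum can then in principle be found by enumeration. We show that this fails on a finite horizon, and that a second-order condition restores finiteness.

In Section 2, we set up the problem and introduce two regularity assumptions. They hold for almost every system of order $n\ge2r(m+p)+2$. In Section 3, we prove the following under these assumptions.

- The first-order conditions, minimality and a second-order inequality together characterize local optimality (Theorem 3.1).
- For SISO systems, these extended conditions have finitely many solutions, including a global optimum (Theorem 3.5).
- For SISO systems and $r\ge2$, the first-order conditions alone have infinitely many solutions (Theorem 3.6).

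The first statement and the genericity of the assumptions adapt standard arguments from nonlinear approximation [1, 3]. The existence of best approximations by exponential sums goes back to Kammler [11]. The two counting statements are the main contribution and, to our knowledge, are new. Section 4 contains an example, and Section 5 lists what remains open.

## 2 Time-Limited $\mathcal H_2$-Error and Problem Setting

We write
$$h(t)=Ce^{At}B,\qquad \hat h(t)=\hat Ce^{\hat At}\hat B,\qquad E=h-\hat h,\qquad \langle f,g\rangle=\int_0^{\bar T}\operatorname{tr}(fg^*)\,dt .$$
The problem is to minimize $\mathcal E=\|E\|^2$ over all real triples $(\hat A,\hat B,\hat C)$ of order $r$. As in [9], no stability constraint is placed on $\hat A$. Stability of $A$ is not needed. The *degree* of an impulse response is its McMillan degree, and we assume throughout that $h$ has degree greater than $r$. When counting reduced systems, we identify those with the same impulse response.

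Let $\mathcal M_j$ be the set of real impulse responses of degree exactly $j$, with $\mathcal M_0=\{0\}$. It is a real-analytic manifold of dimension $j(m+p)$, namely the quotient of the minimal triples by similarity [4]. For a smooth curve of triples, let $\delta\hat h$ and $\delta^2\hat h$ be the first two derivatives of the impulse response with respect to the curve parameter. At a minimal triple, $\delta\hat h$ vanishes only in directions of similarity. This follows by differentiating the full-rank factorization of the Hankel matrix. We therefore identify the tangent space $T_{\hat h}\mathcal M_j$ with the space of functions $\delta\hat h$.

The first two derivatives of $\mathcal E/2$ along such a curve are $-\langle\delta\hat h,E\rangle$ and $\|\delta\hat h\|^2-\langle\delta^2\hat h,E\rangle$. We consider the conditions
$$\langle\delta\hat h,E\rangle=0\qquad\text{for all curves},\tag{3}$$
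$$\langle\delta^2\hat h,E\rangle\le\|\delta\hat h\|^2\qquad\text{for all curves}.\tag{4}$$
Condition (3) implies the conditions of [5, 9, 13] whenever their formulas are defined. For simple poles it is equivalent to them.

We call $\hat h\in\mathcal M_j$ *stationary* if (3) holds. In particular, $0\in\mathcal M_0$ is stationary. At a stationary point, (4) says that the Hessian of $\mathcal E$ on $\mathcal M_j$ is positive semidefinite. The point is *nondegenerate* if this Hessian is nonsingular.

In the SISO case, the tangent space has a well-known description. Let $D=d/dt$. For a monic complex polynomial $q$, let $V(q)$ be the space of complex solutions of $q(D)f=0$. If $q$ is the minimal polynomial of $g$, then $V(q)=\{\rho(D)g:\deg\rho<\deg q\}$.

**Lemma 2.1.** *Let $g$ have minimal polynomial $q$ of degree $k$, and let $v\in V(q^2)$. There is a holomorphic curve of complex SISO triples of order $k$ whose impulse responses $\gamma(\tau)$ satisfy $\gamma(0)=g$ and $\gamma'(0)=v$. If $g$ is real, then $g$ is stationary if and only if $h-g\perp V(q^2)$.*

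*Proof.* Since $q(D)v\in V(q)$, we have $q(D)v=-\rho(D)g$ with $\deg\rho<k$. Let $\gamma(\tau)$ solve $(q+\tau\rho)(D)\gamma=0$, with the same derivatives of order less than $k$ at $t=0$ as $g+\tau v$. It has a companion realization that is holomorphic in $\tau$. The functions $\gamma'(0)$ and $v$ solve the same initial value problem, so they coincide.

For real data the construction is real. Hence the real functions in $V(q^2)$ lie in $T_g\mathcal M_k$, and they fill it because both spaces have dimension $2k$. ∎

We use the following regularity assumptions, the second only for SISO systems.

- **(R1)** Every stationary point of degree at most $r$ is nondegenerate.
- **(R2)** Every stationary point of degree less than $r$ has $E(0)\ne0$ and $E(\bar T)\ne0$.

To show that they are generic, we recall two facts. First, a real-analytic set is locally connected and is a countable union of analytic submanifolds [2]. Second, if a smooth family of maps is jointly transversal to a submanifold, then so is almost every member of the family [10].

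**Proposition 2.2.** *Fix $\bar T$, $r$, $m$, $p$ and $n\ge2r(m+p)+2$. Then (R1) holds for Lebesgue-almost every $(A,B,C)$. If $m=p=1$, so does (R2).*

*Proof.* Fix $j\le r$. Let $\Theta$ be the set of $\vartheta=(g,\psi,a,b)$ with $g\in\mathcal M_j$, $\psi\in T_g\mathcal M_j$, $a,b\in\mathbb R$ and $\|\psi\|^2+a^2+b^2=1$. It is an analytic manifold of dimension $2j(m+p)+1<n$. The entire matrix function
$$L_\vartheta(s)=\int_0^{\bar T}e^{st}\psi(t)\,dt+(a+be^{s\bar T})e_1e_1^T$$
is the Laplace transform of a nonzero measure, so it does not vanish identically.

We may assume that $A$ has simple eigenvalues $\mu_i$, and we write $h=\sum_ic_ib_i^Te^{\mu_it}$. The expression $\langle h,\psi\rangle+ah_{11}(0)+bh_{11}(\bar T)$ vanishes for all $C$ exactly when
$$L_\vartheta(\mu_i)b_i=0,\qquad i=1,\dots,n.\tag{5}$$
Locally, $(A,B)\mapsto(\mu_i,b_i)_i$ is an analytic submersion into the conjugate-symmetric tuples. For fixed $\vartheta$, each real eigenvalue contributes codimension at least one in (5), and each conjugate pair contributes real codimension at least two. These equations involve separate variables, so the total codimension is at least $n$. As $\dim\Theta<n$, the analytic set of solutions $(\vartheta,A,B)$ has dimension less than $n^2+nm$. Its projection to the pairs $(A,B)$ is a null set.

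Take $(A,B)$ outside this set. For every $g\in\mathcal M_j$, the linear map
$$C\mapsto\big(\text{projection of $h$ onto }T_g\mathcal M_j,\ h_{11}(0),\ h_{11}(\bar T)\big)$$
is then onto. Thus $d\mathcal E$, $(d\mathcal E,E_{11}(0))$ and $(d\mathcal E,E_{11}(\bar T))$ are transversal to the zero section as functions of $(g,C)$. For almost every $C$, they are transversal as functions of $g$ alone. For the first map this means nondegeneracy. The other two have more components than variables, so they have no zeros. Fubini's theorem completes the proof. ∎

## 3 Second-Order Conditions for Optimality and Their Solutions

We begin with the extended conditions for arbitrary $m$ and $p$.

**Theorem 3.1.** *Every locally optimal reduced system (2) is minimal and satisfies (3) and (4). If (R1) holds, these three properties are also sufficient for local optimality.*

*Proof.* Conditions (3) and (4) are clearly necessary. Suppose that a local optimum is not controllable. After a similarity transformation,
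$$\hat A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad\hat B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad\hat C=\begin{bmatrix}C_1&C_2\end{bmatrix}.$$
Small changes of $A_2$ and $C_2$ leave $\hat h$ unchanged, so they give further local optima. Apply (3) to a variation $Z$ of the zero block of $\hat B$, and subtract the results for two values of $C_2$. This gives $\langle Ye^{A_2t}Z,E\rangle=0$ for all $Y,Z$ and all $A_2$ in an open set. By analyticity it holds for all $A_2$. Taking $A_2=sI$ shows that $E=0$, which contradicts $\deg h>r$. Observability follows by transposition.

Conversely, (4) and (R1) make the Hessian at a stationary point of $\mathcal M_r$ positive definite. Since minimal triples form an open set, the system is locally optimal. ∎

**Remark.** For a SISO model with simple poles, (4) is an $r\times r$ matrix inequality. Write $\hat h=\sum_i\xi_i$ with $\xi_i(t)=\phi_ie^{\lambda_it}$, and set $(G_l)_{ij}=\langle t^l\xi_j,\xi_i\rangle$. Move the poles in a direction $z$ and minimize over the variations of the residues. Given (3), condition (4) becomes
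$$\sum_{i=1}^rz_i^2\,\langle t^2\xi_i,E\rangle\le z^*\big(G_2-G_1G_0^{-1}G_1\big)z$$
for all $z\in\mathbb C^r$ with the same conjugate symmetry as the poles.

For the rest of the paper, let $m=p=1$. In the proofs we rescale time so that $\bar T=1$.

To leading order, a highly oscillatory mode interacts with a smooth function only through the values of that function at $0$ and $1$. A group of such modes therefore approximates a combination of two point masses. The next lemma shows that every stationary point of this limit problem violates the second-order condition. It allows any number of modes and any multiplicities.

**Lemma 3.2.** *Let $q$ be a monic complex polynomial of degree $k\ge1$, let $g\in V:=V(q)$, and let $a,b\in\mathbb C\setminus\{0\}$. Suppose that*
$$\ell(\psi):=a\psi(0)+b\psi(1)-\langle\psi,g\rangle$$
*vanishes on $V(q^2)\subset L^2(0,1)$. Then there is $v\in V(q^2)$ with*
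$$|\ell(tv)|>\|v\|\operatorname{dist}(tg,V).$$

*Proof.* The statement is invariant under scaling $g$, multiplying all functions by $e^{\mathrm i\omega t}$, and reflecting $t\mapsto1-t$. We may thus assume that $b=1$ and $a=\beta\in(0,1]$. Put $\eta=1-\beta^2$ and $W=V(q^2)\ominus V$.

For $\varphi\in V$, write $t\varphi=X\varphi+S\varphi$ with $X\varphi\in V$ and $S\varphi\in W$. The operator $X$ is Hermitian, with orthonormal eigenvectors $\varphi_i$ and eigenvalues $x_i\in(0,1)$. Let $\kappa\in W$ represent the functional $\psi\mapsto\psi(1)$ on $W$.

We take $v=\kappa-Sg$. Then $\ell(tv)=\|v\|^2$ and $\operatorname{dist}(tg,V)=\|Sg\|$. It suffices to show that $\|v\|>\|Sg\|$, that is,
$$\|\kappa\|^2>2\operatorname{Re}\langle Sg,\kappa\rangle.\tag{6}$$

*Step 1: a commutator relation.* Apply the hypothesis to $t\varphi$ and $(1-t)\varphi$ with $\varphi\in V$. It shows that evaluation on $V$ at $1$ and at $0$ is represented by
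$$k_1=Xg,\qquad k_0=\beta^{-1}(I-X)g .$$
For $\psi\in W$, the hypothesis reads $\psi(1)=-\beta\psi(0)$. Define
$$u=k_1+\beta^{-1}k_0=\beta^{-2}(I-\eta X)g,\qquad w=X(I-X)g .$$
Then
$$\langle S\varphi,\kappa\rangle=(S\varphi)(1)=\varphi(1)-(X\varphi)(1)=\langle\varphi,w\rangle .$$
Let $D_W$ be the compression of $D$ to $W$. For $\psi\in W$ and $\varphi\in V$, integration by parts gives $\langle D\psi,\varphi\rangle=[\psi\bar\varphi]_0^1=\psi(1)\langle u,\varphi\rangle$. Hence
$$D\psi=D_W\psi+\psi(1)u,\qquad\psi\in W.\tag{7}$$
The components of $D(t\varphi)=\varphi+tD\varphi$ in $W$ and in $V$ are therefore
$$D_WS\varphi=SD\varphi,\qquad(DX-XD)\varphi=\varphi-\langle\varphi,w\rangle u.\tag{8}$$
The diagonal of $DX-XD$ vanishes in the basis $(\varphi_i)$. This gives
$$x_i(1-x_i)|\langle g,\varphi_i\rangle|^2=\frac{\beta^2}{1-\eta x_i}.$$
With $\alpha=\sum_{i=1}^k(1-\eta x_i)^{-1}$, we obtain
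$$\langle Sg,\kappa\rangle=\langle g,w\rangle=\beta^2\alpha,\qquad\eta\langle k_1,w\rangle=\beta^2(\alpha-k).\tag{9}$$
Multiplying the second identity in (8) by $e^{sD}$ and taking traces on $V$ gives
$$\langle e^{sD}u,w\rangle=\theta(s):=\sum_{j=1}^ke^{\lambda_js},\tag{10}$$
where the $\lambda_j$ are the roots of $q$ with multiplicity. In particular, $\langle u,w\rangle=k$.

*Step 2: a lower bound for $\|\kappa\|$.* Let $Z$ be any finite-dimensional $D$-invariant space, with orthogonal projection $\Pi$. Let $z_0,z_1\in Z$ represent evaluation at $0$ and $1$. We claim that
$$\dim Z=\langle(1-t)z_1,z_1\rangle+\langle tz_0,z_0\rangle.\tag{11}$$
Take an orthonormal basis $(\psi_i)$ of $Z$ and put $\chi_i=(I-\Pi)(t\psi_i)$. The commutator of $D$ and $\Pi t$ on $Z$ maps $\psi_i$ to $\psi_i-\Pi D\chi_i$, and it has trace zero. Thus
$$\dim Z=\sum_i[\chi_i\bar\psi_i]_0^1=\big((I-\Pi)(tz_1)\big)(1)-\big((I-\Pi)(tz_0)\big)(0),$$
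which is (11).

For $Z=V(q^2)$ we have $z_1=k_1+\kappa$ and $z_0=k_0-\beta^{-1}\kappa$. Subtracting (11) for $Z=V$ yields
$$k=\langle(1-t)\kappa,\kappa\rangle+\beta^{-2}\langle t\kappa,\kappa\rangle-2\operatorname{Re}\langle Su,\kappa\rangle .$$
Since $\langle Su,\kappa\rangle=\langle u,w\rangle=k$, this says that
$$\|\kappa\|^2=3k\beta^2+\eta\langle(1-t)\kappa,\kappa\rangle .$$
Moreover,
$$0\le\langle(1-t)(k_1+\kappa),k_1+\kappa\rangle=\langle(1-t)\kappa,\kappa\rangle-\langle k_1,w\rangle .$$
By (9), it follows that $\|\kappa\|^2\ge\beta^2(2k+\alpha)$. Hence (6) holds if $\alpha<2k$, and it remains to prove that
$$\eta x_i<\tfrac12\qquad\text{for all }i.\tag{12}$$

*Step 3: passage to the half-line.* We may assume that $\eta>0$. For $\psi\in W$,
$$2\operatorname{Re}\langle D_W\psi,\psi\rangle=|\psi(1)|^2-|\psi(0)|^2=-\eta|\psi(0)|^2.\tag{13}$$
An eigenvector of $D_W$ cannot vanish at $0$. Otherwise it would vanish at $1$ too, and (7) would make it a pure exponential. Thus $D_W$ is Hurwitz.

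Put $\psi_s=e^{sD_W}\psi$. By (13), the map $(J\psi)(s)=\sqrt\eta\,\psi_s(0)$ is an isometry from $W$ into $L^2(0,\infty)$. Since $q(D_W)=0$ and $\dim W=k$, its range is $V$, now regarded as a space of functions on $(0,\infty)$. By (8) and (10),
$$JSu=-\beta^{-1}\sqrt\eta\,\theta .$$

Let $f=J\psi\ne0$. Combining (7) with $2\operatorname{Re}\langle tD\psi_s,\psi_s\rangle=|\psi_s(1)|^2-\|\psi_s\|^2$ gives
$$\frac d{ds}\langle t\psi_s,\psi_s\rangle=\frac{\beta^2}\eta|f(s)|^2-\int_s^\infty|f|^2-2\operatorname{Re}\Big(f(s)\int_0^\infty\theta(\tau)\overline{f(s+\tau)}\,d\tau\Big).$$
Set
$$M(f)=\int_0^\infty s|f(s)|^2\,ds,\qquad Q(f)=2\operatorname{Re}\int_0^\infty(\theta*f)\,\bar f\,ds .$$
Integrate over $s>0$ and use $\langle t\psi,\psi\rangle<\|\psi\|^2$. Since $1+\beta^2/\eta=1/\eta$, we obtain
$$M(f)+Q(f)<\frac1\eta\int_0^\infty|f|^2.\tag{14}$$

Let $\rho/q$ be the Laplace transform of $f$. That of $\theta$ is $q'/q$. By Plancherel's theorem, with all functions evaluated at $\mathrm i\omega$,
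$$M(f)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\Big(\frac{q'}q-\frac{\rho'}\rho\Big)\Big|\frac\rho q\Big|^2d\omega,\qquad Q(f)=\frac1{2\pi}\int_{\mathbb R}2\operatorname{Re}\Big(\frac{q'}q\Big)\Big|\frac\rho q\Big|^2d\omega .$$
Replacing $\rho(z)$ by $\overline{\rho(-\bar z)}$ defines another function $\tilde f\in V$. On the imaginary axis, this replacement preserves $|\rho|$ and reverses the sign of $\operatorname{Re}(\rho'/\rho)$. Hence $Q(f)-M(f)=M(\tilde f)\ge0$. So (14) gives $2\eta M(f)<\int_0^\infty|f|^2$ for every nonzero $f\in V$.

Finally, $\int_0^1(t-x_i)|\varphi_i|^2dt=0$, and the integrand is nonnegative for $t>1$. Therefore $x_i\int_0^\infty|\varphi_i|^2\le M(\varphi_i)$, which proves (12). ∎

**Remark.** The second identity in (8) is the rank-one relation that defines Calogero–Moser pairs, and taking its diagonal is a standard device in that theory [14].

To reach the limit problem of Lemma 3.2, we sort unbounded poles by scale and frequency. This is an elementary form of a profile decomposition [6].

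Consider a sequence of real monic polynomials $q$ of degree $r$, with roots $\lambda_1,\dots,\lambda_r$. We suppress the sequence index and pass to subsequences freely, so that each of the finitely many quantities below converges or tends to infinity. Put $s_i=1+|\operatorname{Re}\lambda_i|$. A root has *type* $-$, $0$ or $+$ according to whether its real part tends to $-\infty$, stays bounded, or tends to $+\infty$.

Two roots lie in the same *cluster* if they have the same type and $|\lambda_i-\lambda_j|=O(\min(s_i,s_j))$. This implies $s_i\asymp s_j$, so it is an equivalence relation. The bounded roots form one cluster, possibly empty, which we label $0$. All other clusters are called *fast*.

For a cluster $c$, let $q_c$ be the corresponding factor of $q$, and choose one of its roots $\lambda_c$. Put
$$s_c=1+|\operatorname{Re}\lambda_c|,\qquad\omega_c=\operatorname{Im}\lambda_c,\qquad U_c=V(q_c^3).$$
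For fast $c$, put $\varepsilon_c=\sqrt{s_c}/|\lambda_c|$, which tends to zero.

**Lemma 3.3.** *The following hold uniformly over unit vectors $\psi\in U_c$.*

1. *If $d\ne c$ and $\varphi\in U_d$ is a unit vector, then $\langle\psi,\varphi\rangle=o(1)$, uniformly in $\varphi$.*
2. *Let $c$ be fast, and let $\Psi\in U_c$ satisfy $D\Psi=\psi$. Then $\Psi(0)$ and $\Psi(1)$ are $O(\varepsilon_c)$. For type $-$, $\Psi(1)=o(\varepsilon_c)$. For real $f$ in a bounded subset of $C^2[0,1]$,*
$$\langle\psi,f\rangle=[\Psi f]_0^1+o(\varepsilon_c).$$

*Proof.* For type $0$, write $\psi(t)=e^{\mathrm i\omega_ct}y(t)$. For type $-$, write $\psi(t)=\sqrt{s_c}\,e^{\mathrm i\omega_ct}y(s_ct)$. Type $+$ is the mirror image of type $-$ under $t\mapsto1-t$.

In each case, $y$ solves a differential equation whose characteristic roots converge. Hence $\|\psi\|$ is uniformly equivalent to the norm of the initial data of $y$. For type $-$, the limiting roots lie in the open left half-plane, so $y$ and $y'$ decay exponentially and uniformly. In all cases,
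$$\|\psi\|_{L^\infty}=O(s_c^{1/2}),\qquad\|\psi\|_{L^1}=O(s_c^{-1/2}).$$

These bounds prove the first claim unless $s_c\asymp s_d$. If $s_c\asymp s_d$ and the types differ, the two functions concentrate at opposite ends of the interval, and the claim follows from the exponential decay. If the types agree, then $|\omega_c-\omega_d|/s_c\to\infty$, and one integration by parts gives $\langle\psi,\varphi\rangle=O(s_c/|\omega_c-\omega_d|)$.

For fast $c$, the operator $D/|\lambda_c|$ is uniformly bounded on $U_c$, and its eigenvalues stay away from zero. Hence $\|D^{-1}\|=O(1/|\lambda_c|)$ on $U_c$. The bounds on $\Psi$ follow from the $L^\infty$-bound and the exponential decay. Two integrations by parts give
$$\langle\psi,f\rangle=[\Psi f]_0^1-[(D^{-2}\psi)f']_0^1+\langle D^{-2}\psi,f''\rangle ,$$
and the last two terms are $O(\varepsilon_c/|\lambda_c|)$. ∎

Any bounded sequence of real functions $\hat h\in V(q)$ now splits as
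$$\hat h=g_0+g_{\rm f},\qquad g_{\rm f}=\sum_{c\text{ fast}}g_c,\qquad g_c\in V(q_c).\tag{15}$$
By the first part of Lemma 3.3, all components are bounded and $\sum_{c\text{ fast}}\|g_c\|=O(\|g_{\rm f}\|)$. Along a subsequence, $q_0$ converges to a polynomial $q_*$, and $g_0$ converges in $C^2[0,1]$ to a real function $g_*\in V(q_*)$.

**Proposition 3.4.** *Let $m=p=1$ and assume (R2). Then the poles of all $\hat h\in\mathcal M_r$ that satisfy (3) and (4) lie in one bounded set.*

*Proof.* Otherwise there is a sequence of such $\hat h$, with minimal polynomials $q$, that has a fast cluster. By Lemma 2.1, $E\perp V(q^2)$. In particular $\|\hat h\|\le\|h\|$, so (15) applies. Choose a fast cluster $c$ for which $\varepsilon:=\varepsilon_c$ is largest. By Lemma 3.3,
$$\|g_{\rm f}\|^2=\langle g_{\rm f},h-g_0\rangle=O(\varepsilon)\|g_{\rm f}\| .$$
Thus every fast component is $O(\varepsilon)$.

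Passing to the limit in $E\perp V(q_0^2)$ gives $E_*:=h-g_*\perp V(q_*^2)$. So $g_*$ is stationary of degree less than $r$, and (R2) gives $E_*(0)E_*(1)\ne0$. For bounded $\psi\in U_c$, Lemma 3.3 also gives
$$\langle\psi,E\rangle=[\Psi E_*]_0^1-\langle\psi,g_c\rangle+o(\varepsilon).\tag{16}$$

*Case 1: $c$ has type $-$ or $+$.* By reflection, it is enough to treat type $-$. Let $(\psi_j)$ be an orthonormal basis of $V(q_c^2)\ominus V(q_c)$. Both inner products in (16) vanish for $\psi_j$. Since $\Psi_j(1)=o(\varepsilon)$, we get $\Psi_j(0)=o(\varepsilon)$.

On the other hand, subtracting the traces of $D^{-1}$ on $V(q_c^2)$ and on $V(q_c)$ gives
$$\sum_j\big(|\Psi_j(0)|^2-|\Psi_j(1)|^2\big)=-2\operatorname{Re}\sum_j\langle D^{-1}\psi_j,\psi_j\rangle=\sum_{i\in c}\frac{2|\operatorname{Re}\lambda_i|}{|\lambda_i|^2}\asymp\varepsilon^2 .$$
This is a contradiction.

*Case 2: $c$ has type $0$.* Put $\omega=\omega_c$. Then $|\omega|\to\infty$ and $\varepsilon\asymp1/|\omega|$. Along a subsequence,
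$$q_c(\,\cdot+\mathrm i\omega)\to\tilde q,\qquad-\mathrm i\omega e^{-\mathrm i\omega t}g_c\to G\in V(\tilde q),\qquad e^{\mathrm i\omega}E_*(1)\to b\ne0 .$$
Put $a=-E_*(0)$. If $\psi\in U_c$ and $e^{-\mathrm i\omega t}\psi\to y$, then $\mathrm i\omega e^{-\mathrm i\omega t}\Psi\to y$ as well. So (16) gives
$$\mathrm i\omega\langle\psi,E\rangle\to\ell(y):=ay(0)+by(1)-\langle y,G\rangle.\tag{17}$$
In particular, $\ell$ vanishes on $V(\tilde q^2)$.

We now use (4). The minimal polynomial of $g_c$ is $q_c$. Hence there is a polynomial $\rho$ such that $v_0=tg_c-\rho(D)g_c$ is orthogonal to $V(q_c)$. Given $v\in V(q_c^2)$, let $\gamma$ be the curve of Lemma 2.1 through $g_c$. For $\zeta_1,\zeta_2\in\mathbb C$, define
$$\Gamma(\tau)=e^{\tau\zeta_2t}\big(1-\tau\zeta_2\rho(D)\big)\gamma(\tau\zeta_1).$$
Then $\Gamma'(0)=\zeta_1v+\zeta_2v_0$. The number $\mathcal B(\zeta_1,\zeta_2)=\langle\Gamma''(0),E\rangle$ is a complex quadratic form in $(\zeta_1,\zeta_2)$. Its mixed term is $2\zeta_1\zeta_2\langle tv,E\rangle$, because $\rho(D)v\perp E$.

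The complex conjugate of $c$ is a different cluster, with component $\bar g_c$. Therefore $\hat h+2\operatorname{Re}(\Gamma(\tau)-g_c)$ is a smooth curve in $\mathcal M_r$ for small real $\tau$. Condition (4) and the first part of Lemma 3.3 give
$$2\operatorname{Re}\mathcal B(\zeta_1,\zeta_2)\le\|2\operatorname{Re}\Gamma'(0)\|^2\le(2+o(1))\|\zeta_1v+\zeta_2v_0\|^2 .$$
Multiplying $(\zeta_1,\zeta_2)$ by a common phase, we may replace $\operatorname{Re}\mathcal B$ by $|\mathcal B|$. Applying this to both terms of $\mathcal B(\zeta_1,\zeta_2)-\mathcal B(\zeta_1,-\zeta_2)$ yields
$$2|\zeta_1\zeta_2|\,|\langle tv,E\rangle|\le(1+o(1))\big(|\zeta_1|^2\|v\|^2+|\zeta_2|^2\|v_0\|^2\big).$$
Optimizing over $\zeta_1$ and $\zeta_2$ gives
$$|\langle tv,E\rangle|\le(1+o(1))\,\|v\|\operatorname{dist}(tg_c,V(q_c)).$$

Every $y\in V(\tilde q^2)$ is a limit of functions $e^{-\mathrm i\omega t}v$ with $v\in V(q_c^2)$, and then $tv\in U_c$. Multiplying the last inequality by $|\omega|$ and using (17), we find
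$$|\ell(ty)|\le\|y\|\operatorname{dist}(tG,V(\tilde q))\qquad\text{for all }y\in V(\tilde q^2).$$
This contradicts Lemma 3.2. ∎

We can now state the main result.

**Theorem 3.5.** *Let $m=p=1$ and assume (R1) and (R2), as holds for almost every system of order $n\ge4r+2$. Then only finitely many minimal reduced systems of order $r$ satisfy (3) and (4). They are exactly the locally optimal reduced systems, and at least one of them is globally optimal.*

*Proof.* The identification with the local optima is Theorem 3.1.

To count them, we eliminate the linear parameters, as in variable projection [7]. The function $\mathcal J(q)=\operatorname{dist}(h,V(q))^2$ is real-analytic on the space $\mathbb R^r$ of real monic polynomials of degree $r$. The coefficients of $q$ and the initial data of $\hat h$ are coordinates on $\mathcal M_r$. So $\hat h\in\mathcal M_r$, with minimal polynomial $q$, is stationary exactly when it is the projection of $h$ onto $V(q)$ and $\nabla\mathcal J(q)=0$.

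For nearby polynomials, the projection is close to $\hat h$ and still has degree $r$. By (R1), such a $q$ is therefore an isolated point of the analytic set $\{\nabla\mathcal J=0\}$. This set is closed and locally connected, so its isolated points have no accumulation point in $\mathbb R^r$. Proposition 3.4 now gives finiteness.

For existence, apply (15) to a minimizing sequence. Lemma 3.3 gives
$$\|h-\hat h\|^2=\|h-g_0\|^2+\|g_{\rm f}\|^2+o(1).$$
Hence $g_*$, which has degree at most $r$, attains the infimum. By Theorem 3.1, it has degree $r$ and satisfies (3) and (4). ∎

The next theorem shows that condition (4) cannot be omitted from Theorem 3.5.

**Theorem 3.6.** *Let $m=p=1$, $r\ge2$ and $k=\lfloor r/2\rfloor$, and assume (R1) and (R2). Let $N(R)$ be the number of solutions of (3) in $\mathcal M_r$ whose poles are simple and have modulus at most $R$. Then*
$$\liminf_{R\to\infty}\frac{N(R)}{R^k}\ge\frac1{k!}\Big(\frac{\bar T}{2\pi}\Big)^k.\tag{18}$$
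*All but finitely many of these solutions violate (4). If $r$ is even, (18) already holds when (R1) and (R2) are replaced by $CB\ne0$ and $Ce^{A\bar T}B\ne0$.*

*Proof.* For even $r$, let $g_*=0$. For odd $r$, let $g_*$ be a global optimum of degree one, which exists by the preceding proof and is nondegenerate by (R1). Put $a=-(h-g_*)(0)$ and $b=(h-g_*)(1)$. Both numbers are nonzero.

Take frequencies $\omega_j=2\pi l_j$ with integers $l_1\ge L$ and $l_{j+1}-l_j\ge L$. We look for
$$\hat h=g+2\operatorname{Re}\sum_{j=1}^k\frac{\mathrm ic_j}{\omega_j}e^{(\mu_j+\mathrm i\omega_j)t},$$
with unknowns $g\in\mathcal M_{r-2k}$ near $g_*$ and $c_j,\mu_j\in\mathbb C$. If the poles are distinct and all $c_j\ne0$, Lemma 2.1 turns (3) into
$$E\perp T_g\mathcal M_{r-2k},\qquad\mathrm i\omega_j\big\langle t^\nu e^{(\mu_j+\mathrm i\omega_j)t},E\big\rangle=0\quad(\nu=0,1;\ j=1,\dots,k).\tag{19}$$

Integrate the oscillatory terms by parts. The coupling between two different frequencies is at most of order
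$$\frac{\omega_j}{\omega_i|\omega_j-\omega_i|}\le\frac1{\omega_i}+\frac1{|\omega_j-\omega_i|}=O(1/L).$$
The other remainders are $O(1/\omega_1)$. The same bounds hold after differentiation with respect to the unknowns. So on compact sets, uniformly in the $l_j$, system (19) is within $O(1/L)$ in the $C^1$-norm of a decoupled system. This system consists of the stationarity of $g$ and $k$ copies of
$$a+be^\mu=\bar c\int_0^1e^{2\sigma t}dt,\qquad be^\mu=\bar c\int_0^1te^{2\sigma t}dt,\qquad\sigma=\operatorname{Re}\mu.\tag{20}$$

Let $x(\sigma)$ and $\mathsf v(\sigma)$ be the mean and the variance of the probability density on $[0,1]$ proportional to $e^{2\sigma t}$. The second equation in (20) determines $c\ne0$. The first then becomes
$$\operatorname{Im}\mu\equiv\arg(a/b)\pmod{2\pi},\qquad F(\sigma):=\sigma-\log\frac{x(\sigma)}{1-x(\sigma)}=\log|a/b|.\tag{21}$$
The function $F$ is odd, and $1-x(\sigma)\sim1/(2\sigma)$ as $\sigma\to\infty$. Hence $F$ maps $\mathbb R$ onto $\mathbb R$, and (21) has a solution. Since $x'=2\mathsf v$,
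$$F'=1-\frac{2\mathsf v}{x(1-x)} .$$

To see that $F'>0$, apply Lemma 3.2 to $f=e^{\sigma t}$, with endpoint weights $(1-x)\|f\|^2$ and $xe^{-\sigma}\|f\|^2$. Because $\ell(tf)=0$, its conclusion holds for $v=(t-x)f$. Here
$$\ell(tv)=\langle t(1-t)f,f\rangle=\big(x(1-x)-\mathsf v\big)\|f\|^2,\qquad\|v\|\operatorname{dist}(tf,\mathbb Cf)=\mathsf v\|f\|^2 .$$
So $x(1-x)>2\mathsf v$, and $F'>0$.

The decoupled system thus has a zero with nonsingular Jacobian. Such a zero persists under $C^1$-small perturbations. For one sufficiently large $L$, every admissible tuple $(l_j)$ therefore gives a solution of (19) with $c_j\ne0$ and $|\mu_j-\mu|<1$. This solution has degree $r$ and simple poles of modulus at most $2\pi l_k+O(1)$. Different tuples give different poles.

The number of admissible tuples with $l_k\le K$ is asymptotic to $K^k/k!$. Undoing the scaling of time gives (18). For even $r$, this argument used only $ab\ne0$. The statement about (4) follows from Theorem 3.5. ∎

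## 4 An Example

We illustrate the results with a system that can be treated by hand. Let $\bar T=1$, $r=2$ and
$$A=\operatorname{diag}(-1,-2,-3),\qquad B^T=C=\begin{bmatrix}1&1&1\end{bmatrix},\qquad h(t)=e^{-t}+e^{-2t}+e^{-3t}.$$
In (21) we have $a/b=-h(0)/h(1)\approx-5.42$. This gives $\operatorname{Im}\mu=\pi$ and $\sigma\approx3.49$. By the proof of Theorem 3.6, for every large integer $l$ there is a stationary model with poles
$$\sigma\pm(2l+1)\pi\mathrm i+O(1/l).$$
For large $l$, the matrix $\hat A$ is diagonalizable, and its spectrum is disjoint from those of $-\hat A$ and $-A$. These models therefore satisfy the conditions of [9] in their original form. For comparison, the infinite-horizon conditions for reducing a generic system from order three to order two have seven complex solutions [12].

Assumption (R2) can be checked directly. It is clear in degree zero. At a stationary point of degree one, $E$ is orthogonal to $e^{\lambda t}$ and $te^{\lambda t}$, so it changes sign at least twice in $(0,1)$. At most one coefficient of the exponential sum $E$ is negative. By Descartes' rule of signs [8], $E$ has at most two real zeros, and so $E(0)E(1)\ne0$.

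Proposition 3.4 now shows that the second-order condition rejects all but finitely many of these models.

## 5 Conclusions

For almost every SISO system of order $n\ge4r+2$ with $r\ge2$, the first-order conditions for time-limited $\mathcal H_2$-optimality leave infinitely many minimal candidates. Adding the inequality (4) leaves a finite set, which consists exactly of the local optima and contains a global one.

Three questions remain open.

- The characterization in Theorem 3.1 holds for any numbers of inputs and outputs, but the counting results are proved only for SISO systems.
- The pole bound in Proposition 3.4 comes from a compactness argument. An enumeration algorithm would need an explicit radius.
- We do not know whether Proposition 3.4 holds without (R2), or whether (R1) and (R2) are generic for SISO systems with $r<n<4r+2$.

## References

[1] L. Baratchart. Existence and generic properties of $L^2$ approximants for linear systems. *IMA J. Math. Control Inform.* 3 (1986), 89–101.

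[2] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988), 5–42.

[3] D. Braess. *Nonlinear Approximation Theory.* Springer, 1986.

[4] J. M. C. Clark. The consistent selection of local coordinates in linear system identification. *Proc. Joint Automatic Control Conference*, 1976.

[5] K. Das, S. Krishnaswamy and S. Majhi. $H_2$ optimal model order reduction over a finite time interval. arXiv:2201.00662, 2022.

[6] P. Gérard. Description du défaut de compacité de l'injection de Sobolev. *ESAIM Control Optim. Calc. Var.* 3 (1998), 213–233.

[7] G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10 (1973), 413–432.

[8] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Part V. Springer, 1976.

[9] P. Goyal and M. Redmann. Towards time-limited $\mathcal H_2$-optimal model order reduction. arXiv:1712.00301, 2017. Journal version: *Appl. Math. Comput.* 355 (2019), 184–197.

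[10] V. Guillemin and A. Pollack. *Differential Topology.* Prentice-Hall, 1974.

[11] D. W. Kammler. Existence of best approximations by sums of exponentials. *J. Approx. Theory* 9 (1973), 78–90.

[12] S. Lagauw, L. Kayser and B. De Moor. Porteous meets Walsh: counting critical points for $\mathcal H_2$-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258, 2026.

[13] K. Sinani and S. Gugercin. $\mathcal H_2(t_f)$ optimality conditions for a finite-time horizon. *Automatica* 110 (2019), 108604.

[14] G. Wilson. Collisions of Calogero–Moser particles and an adelic Grassmannian. *Invent. Math.* 133 (1998), 1–41.
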